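\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Sn}{\mathsf{S5}_n}
\newcommand{\CS}{\sharp\mathsf{S5}_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Non-Elementary Maehara Interpolants from Short Cross-Sequent Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-Elementary Maehara Interpolants}
\institute{}
\maketitle

\begin{abstract}
B\'{\i}lkov\'a, Fussner, and Kuznets compute interpolants for multi-agent S5 by applying the multicomponent Maehara method to cut-free cross-sequent proofs. We show that, for two or more agents, the output of this method has no elementary size bound, even after it is replaced by a smallest equivalent formula. We construct implications with polynomial-size proofs for which \emph{every} tree-like cut-free proof of quasi-polynomial size yields a non-elementary interpolant, whereas a proof of exponential size yields an exponential one. This lower bound extends to labelled calculi for multi-agent K, KB, S4, and K45. For a second family, whose antecedents are themselves interpolants, every run of the terminating cross-sequent proof search produces a polynomial-size proof and a non-elementary interpolant.

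\keywords{interpolation \and modal logic \and proof complexity}
\end{abstract}

\section{Introduction}

A syntactic proof of interpolation is valued because it comes with an algorithm. For ordinary propositional sequents, the algorithm is also efficient: Maehara's method returns an interpolant linear in the size of the proof~\cite[Remark~17]{GJK}. Logics without a convenient sequent calculus can be handled by the multicomponent version of the method, due to Fitting and Kuznets~\cite{FK,Kuz}, which works for nested sequents, hypersequents, and labelled sequents. B\'{\i}lkov\'a, Fussner, and Kuznets~\cite{BFK} adapted it to their \emph{cross-sequents} and obtained Lyndon interpolants over the common agents for~$\Sn$. Lyon~\cite{Lyon} has since extended that theorem to a large class of logics with converse.

The multicomponent method, however, converts the interpolant into a normal form each time a component is removed. It is natural to hope that the resulting growth can be avoided by simplifying the intermediate formulas, by sharing subformulas, or by starting from a better proof. Known bounds leave room for this hope. Ten Cate, Kuijer, and Wolter~\cite{CKW} proved that the worst-case size of the smallest Craig interpolants is exponential for $\mathsf K$, $\mathsf{S5}$, and several other logics. Hetzl and Jalali~\cite{HJ} showed that Maehara's method misses some interpolants, but we know of no earlier superexponential lower bound for those that the multicomponent method finds.

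The goal of this paper is to show that no combination of these remedies gives an elementary bound while proofs remain short. For $n\ge2$, we construct implications with polynomial-size proofs such that all their tree-like cut-free proofs of quasi-polynomial size yield equivalent interpolants, and every formula equivalent to these has non-elementarily many subformulas (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). Some restriction on the proofs is necessary: the same implications have exponential proofs yielding exponential interpolants. Thus, the bound concerns the extraction method, and not the smallest interpolants. A second family shows that the terminating proof search of~\cite{BFK} can be forced to produce non-elementary interpolants even when the antecedent is already an interpolant (Theorem~\ref{th:search}).

We borrow three ideas. Reading interpolation as a game played along the proof is familiar from proof complexity~\cite{Kra}. The non-elementary cost of comparing two trees across a narrow interface underlies the Feferman--Vaught lower bound of Dawar, Grohe, Kreutzer, and Schweikardt~\cite{DGKS}. Moving into the smaller subproof at every free choice is the Prover--Delayer argument of Pudl\'ak and Impagliazzo~\cite{PI}. The new ingredient is an implication that makes every short proof carry out such a comparison, whatever the order of its rules and whatever redundant steps it contains.

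\section{Preliminaries}

Throughout, there are $n\ge2$ agents, two of which are called $a$ and $b$. Formulas are in negation normal form, with negation defined by De~Morgan dualities. An \emph{epistemic model} $\M=(W,R,V)$ has an equivalence relation $R_e$ for each agent~$e$, whose classes are the \emph{$e$-clusters}. Unless stated otherwise, validity and equivalence refer to these models. The \emph{length} of a formula counts its symbols, and its \emph{size} counts its distinct subformulas. Proofs are cut-free trees, and their size is the number of nodes. We put $\exp_0(x):=x$ and $\exp_{j+1}(x):=2^{\exp_j(x)}$.

An \emph{agent Lyndon interpolant} of a valid $\varphi\to\psi$ is a formula $\delta$ such that $\varphi\to\delta$ and $\delta\to\psi$ are valid and every literal and every agent of $\delta$ occurs in both $\varphi$ and~$\psi$.

We recall the calculus $\CS$ of~\cite{BFK}. A \emph{cross-sequent} is a finite tree whose nodes, called \emph{components}, carry finite sets of formulas and whose edges carry agents, so that no $e$-child has $e$-children. A component that is not an $e$-child forms an \emph{$e$-cluster} with its $e$-children. The calculus is one-sided, so a countermodel must falsify every formula. To avoid repeated negations, we say that a component \emph{claims} $\alpha$ iff it contains $\neg\alpha$. Read upward, the rules retain all claims and act on a component $l$ as follows.
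\begin{description}
\item[(ax)] If $l$ claims $\bot$, or both $p$ and $\neg p$, close the branch.
\item[(and)] If $l$ claims $\alpha\wedge\beta$, add the claims $\alpha$ and $\beta$ to $l$.
\item[(or)] If $l$ claims $\alpha\vee\beta$, add to $l$ the claim $\alpha$ in one premise and $\beta$ in the other.
\item[(all)] If $l$ claims $\Box_e\alpha$, add the claim $\alpha$ to a component in the $e$-cluster of $l$.
\item[(new)] If $l$ claims $\Diamond_e\alpha$, add to the $e$-cluster of $l$ a new component claiming $\alpha$. It is a sibling of $l$ if $l$ is an $e$-child, and a child of $l$ otherwise.
\end{description}
In~\cite[Fig.~1]{BFK}, these are the axioms, the rules $\vee$ and $\wedge$, the $\Diamond$-rules, and the $\Box$-rules, respectively.

In a \emph{split proof} of $\varphi\to\psi$, each claim belongs to a \emph{side}, Left ($L$) or Right~($R$). The endsequent has one component, where Left claims $\varphi$ and Right claims $\neg\psi$. New claims go to the side of the principal claim. Interpolants of split cross-sequents are \emph{multiformulas}, built by $\wedge$ and $\vee$ from expressions $l{:}\alpha$. They are evaluated under an \emph{interpretation} $\val{\cdot}$, which maps components to worlds and each $e$-cluster into an $e$-cluster. The expression $l{:}\alpha$ is true iff $\M,\val l\vDash\alpha$.

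\begin{definition}[Extracted interpolant {\cite[Sect.~4]{BFK}}]\label{def:extract}
An axiom at $l$ receives $l{:}\bot$ if all its principal claims are Left's, $l{:}\top$ if all are Right's, and otherwise $l{:}\alpha$, where $\alpha$ is Left's principal claim. Rules (and) and (all) keep the interpolant. Rule (or) takes the disjunction of the two interpolants for Left and their conjunction for Right. Suppose that (new) creates $l'$ from a claim $\Diamond_e\alpha$ in $l$. The interpolant of the premise is put into a normal form, with $l'$ not occurring in any $\mho_i$, and transformed as follows:
\begin{align*}
\textstyle\bigvee_i(l'{:}\beta_i\wedge\mho_i)&\ \longmapsto\ \textstyle\bigvee_i(l{:}\Diamond_e\beta_i\wedge\mho_i)&&\text{for Left},\\
\textstyle\bigwedge_i(l'{:}\beta_i\vee\mho_i)&\ \longmapsto\ \textstyle\bigwedge_i(l{:}\Box_e\beta_i\vee\mho_i)&&\text{for Right}.
\end{align*}
The proof \emph{yields} every formula equivalent to the multiformula of its endsequent with the label erased.
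\end{definition}

Allowing all equivalent formulas accounts for any simplification, including the one that removes non-common agents in~\cite{BFK}.

\section{Interpolants as Games}

Given a split proof and a pointed model $\M,w$, Left and Right \emph{climb} the proof from the endsequent, whose component is interpreted as $w$. At (or), the owner of the principal claim chooses a premise. At (new), applied to $\Diamond_e\alpha$ in $l$, the owner interprets the new component as any world in $R_e(\val l)$. At the leaf, exactly one principal claim is false at its world, and the owner of that claim loses. False claims that are not principal at the leaf carry no penalty.

\begin{lemma}[Climbing]\label{lem:climb}
Let a split proof yield $\delta$. If Left has a winning strategy for the climb, then $\M,w\vDash\delta$. If Right has one, then $\M,w\nvDash\delta$.
\end{lemma}
\begin{proof}
We use induction on subproofs, for all interpretations. The multiformula of a leaf is true iff Right loses there. The cases (and), (all), and (or) are immediate. For (new), recall that $l'$ does not occur in $\mho_i$. Hence, the transformed multiformula is true iff the original one is true for some (Left) or for every (Right) value of $\val{l'}$ in $R_e(\val l)$.\qed
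\end{proof}

This gives an upper bound against which our examples can be measured.

\begin{proposition}[Upper bound]\label{prop:upper}
Every split proof of an implication of length $N$ and modal depth $d$ yields a formula of size at most $\exp_{d+1}(O(N))$.
\end{proposition}
\begin{proof}
Claims in a component of depth $j$ have modal depth at most $d-j$, so $j\le d$. The world of a new $e$-child ranges over the $e$-cluster of the world of its parent. Consider two pointed models that are $d$-bisimilar with respect to the atoms and agents of the implication. A winning strategy can be copied from one to the other by keeping the two worlds of each component of depth $j$ $(d-j)$-bisimilar. Thus, the proof yields a disjunction of characteristic formulas of $d$-bisimilarity classes. The numbers $T_j$ of $j$-bisimilarity classes satisfy $T_0\le2^N$ and $T_{j+1}\le2^{N+NT_j}$, which gives the bound.\qed
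\end{proof}

We now describe the property that our interpolants will be forced to express. Fix $d\ge1$ and $m\ge2$. Let $C:=\{1,\dots,4m\}$, and take atoms $p_c,q_c$ for $c\in C$. Put $g(t):=a$ if $t\equiv0,1\pmod4$ and $g(t):=b$ otherwise, so that $g(1)\ne g(2)$ and $g(t)\ne g(t+2)$. From now on, $\eps$ ranges over $\{1,2\}$ and $\equiv$ is congruence modulo~$2$.

\begin{definition}[Comparison game]
The game $G_{d,m}$ at $\M,w$ starts with $w_{-1}=w_0=w$. In round $t=1,\dots,2d$, a world $w_t\in R_{g(t)}(w_{t-2})$ is chosen, by Right if $t$ is odd and by Left if $t$ is even. Left wins iff $w_{2d-1}\vDash p_c$ and $w_{2d}\vDash q_c$ for some $c\in C$. The \emph{verdicts} of the two sides are the pairs in
\[
\mathcal V_L:=\{(p_c,q_c)\mid c\in C\},\qquad
\mathcal V_R:=\Bigl\{\Bigl(\bigwedge_{c\in D}\neg p_c,\bigwedge_{c\in C\setminus D}\neg q_c\Bigr)\Bigm| D\subseteq C\Bigr\}.
\]
A verdict $(\xi^1,\xi^2)$ is \emph{correct} for a play iff $w_{2d-1}\vDash\xi^1$ and $w_{2d}\vDash\xi^2$.
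\end{definition}

The game has finite length, so one side has a winning strategy. A side wins a play iff one of its verdicts is correct. Moreover, a side following a winning strategy can name a correct verdict before the last round: Left knows its own last move, and Right can take $D=\{c\mid w_{2d-1}\nvDash p_c\}$.

\begin{example}
Left has a winning strategy in $G_{1,m}$ exactly at the worlds satisfying
$\bigwedge_{D\subseteq C}\bigl(\Box_a\bigvee_{c\in D}p_c\vee\Diamond_b\bigvee_{c\in C\setminus D}q_c\bigr)$.
\end{example}

Call a model \emph{plain} iff all atoms other than the $p_c$ and $q_c$ are true everywhere.

\begin{lemma}[Cost of comparison]\label{lem:cost}
Suppose that, in plain models, $\delta$ is true exactly where Left has a winning strategy in $G_{d,m}$. Then $\delta$ has size at least $\exp_{d-1}(m)$.
\end{lemma}
\begin{proof}
Let $F_0:=C$, and let $F_{j+1}$ consist of the subsets of $F_j$ with $\lfloor|F_j|/2\rfloor$ elements. Then $|F_j|\ge4\exp_j(m)$ by induction, because
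\[
|F_{j+1}|\ge2^{\lfloor|F_j|/2\rfloor}\ge\exp_{j+1}(m)^2\ge4\exp_{j+1}(m).
\]
For $s^1,s^2\in F_d$, we define a plain model $\M(s^1,s^2)$. It consists of two trees, its \emph{halves}, with a common root $w$. The other worlds of half $\eps$ are the sequences $(\eps,s_1,\dots,s_j)$ with $1\le j\le d$ and $s^\eps\ni s_1\ni\dots\ni s_j$, ordered by extension. In half~$\eps$, a world of depth $j<d$ forms a $g(2j+\eps)$-cluster with its children. All other clusters are singletons. By the choice of $g$, clusters of the same agent do not overlap. The atom $p_c$ is false exactly at the leaves of half~$1$ with $s_d\ne c$. The atom $q_c$ is true exactly at the leaves of half~$2$ with $s_d=c$.

In the game at $w$, Right ends at a leaf of half~$1$, or Left at a leaf of half~$2$, iff that player descends to a child at every move. Suppose that $s^1=s^2$. Left always descends, copying Right's entries for as long as Right descends. Then $w_{2d}$ satisfies some $q_c$, while $w_{2d-1}$ either is a leaf with the same last entry or satisfies all atoms $p_{c'}$. So Left wins. Suppose that $s^1\ne s^2$. Right always descends. For as long as Left descends too, Right picks an element of its own current set that is missing from Left's current set. This is possible since the sets are distinct and equally large, and it keeps the next entries distinct. In the end, either $w_{2d}$ satisfies no $q_c$ or the two last entries differ. So Right wins. Therefore,
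\begin{equation}\label{eq:equal}
\M(s^1,s^2),w\vDash\delta\quad\text{iff}\quad s^1=s^2 .
\end{equation}

Assume that the roots of $\M(s,s)$ and $\M(s',s')$ satisfy the same subformulas of $\delta$. We show by induction that each subformula has the same truth values on half~$1$ of $\M(s,s')$ as in $\M(s,s)$, and on half~$2$ as in $\M(s',s')$. Only the modal case needs an argument. Every cluster of $\M(s,s')$ lies within one half and is also a cluster of the model from which that half comes. This settles the non-root worlds and gives agreement with one of the two models at the root. The assumption gives agreement with the other. It follows that $\M(s,s'),w\vDash\delta$, and $s=s'$ by~\eqref{eq:equal}. Hence, there are at least $|F_d|\ge\exp_d(m)$ sets of subformulas of~$\delta$.\qed
\end{proof}

\section{Interpolants from Short Proofs}

Put $k:=2^m$. A \emph{word} is a sequence of at most $2d$ letters from $\{1,\dots,2k\}$, and $\lambda$ is the empty word. Every word counts as a prefix of itself. For each side $O$, we define a formula $\Theta_O$, omitting the index $O$ from its parts.

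For words $\pi$ of length $2d$, let $\theta^\eps_\pi:=z^\eps_\pi$ be fresh atoms, different for the two sides. For words $\pi$ of length $t-1<2d$, with $i$ ranging over the letters, let
\[
\theta^\eps_\pi:=
\begin{cases}
\bigwedge_i\theta^\eps_{\pi i}&\text{if }t\not\equiv\eps,\\
\bigvee_i\Diamond_{g(t)}\theta^\eps_{\pi i}&\text{if $t\equiv\eps$ and $O$ moves in round $t$},\\
\Box_{g(t)}\bigvee_i\theta^\eps_{\pi i}&\text{if $t\equiv\eps$ and the opponent of $O$ moves in round $t$}.
\end{cases}
\]
For each such $\pi$, exactly one disjunction over $i$ is displayed here. We call it $\nu_\pi$ and bracket it with $k$ disjuncts on either side of its main connective. Let $B^\eps:=\Box_{g(\eps)}\Box_{g(\eps+2)}\cdots\Box_{g(\eps+2d-2)}$ and, for $\pi$ of length $2d$,
\[
\rho_\pi:=\bigvee_{(\xi^1,\xi^2)}\Bigl(B^1(\neg z^1_\pi\vee\xi^1)\wedge B^2(\neg z^2_\pi\vee\xi^2)\Bigr),
\]
where $(\xi^1,\xi^2)$ ranges over the \emph{options} $\mathcal V_O\cup\{(\bot,\top),(\top,\bot)\}$. Finally,
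\[
\Theta_O:=\theta^1_\lambda\wedge\theta^2_\lambda\wedge\bigwedge_{|\pi|=2d}\rho_\pi
\qquad\text{and}\qquad
I_{d,m}:=\Theta_L\to\neg\Theta_R .
\]
The implication $I_{d,m}$ has modal depth $d$ and length $N=2^{\Theta(dm)}$.

Intuitively, the $t$th letter is a name that $O$ gives to $w_t$. The formula $\theta^1_\lambda$ travels along the odd worlds and $\theta^2_\lambda$ along the even ones. Each names the worlds it visits and must be prepared for any name chosen by the other. Thus, $\Theta_O$ describes a winning strategy that distinguishes only $2k$ cases per round. A winning strategy may well need more cases than that, but a short proof cannot make $O$ run out of names.

\begin{lemma}[Short proofs]\label{lem:short}
$I_{d,m}$ has a split proof of size $2^{O(dm)}$.
\end{lemma}
\begin{proof}
Decompose the outer conjunctions, and let $l_{-1}=l_0$ be the root. We proceed in stages $t=1,\dots,2d$. Before stage $t$, each side has its own word $\pi$ of length $t-1$ and claims $\theta^\eps_\pi$ in $l_{t-2}$ for $\eps\equiv t$ and in $l_{t-1}$ for $\eps\not\equiv t$. Fully expand the disjunction $\nu_\pi$ of the side moving in round $t$, and create $l_t$ from the resulting diamond. Send the disjunction of the other side to $l_t$ by (all), and fully expand it there. Then decompose the two conjunctions in $l_{t-1}$.

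After the last stage, there are $(2k)^{4d}$ branches. On each, expand $\rho_\pi$ for the word of each side. Send the resulting claims $\neg z^\eps_\pi\vee\xi^\eps$ along the two paths to $l_{2d-1}$ and $l_{2d}$, and expand them. The premises with $\neg z^\eps_\pi$ are axioms. Any option of Left and any option of Right \emph{conflict} in some coordinate $\eps$, meaning that one of their $\eps$th entries is $\bot$ or these entries contain complementary literals. So the remaining premises close after applications of (and). Each of the $(2k)^{4d}$ branches accounts for $d\cdot2^{O(m)}$ nodes.\qed
\end{proof}

\begin{lemma}[Fresh names]\label{lem:names}
Let a split proof of $I_{d,m}$ have at most $2^k$ leaves. If $O$ has a winning strategy in $G_{d,m}$ at $\M,w$, then $O$ has one for the climb.
\end{lemma}
\begin{proof}
Fix a winning strategy $f$ for $G_{d,m}$. During the climb, $O$ \emph{records} words. It records one word at a time, only at an application of (or) that it owns, and whenever it does so it moves to a \emph{lighter} premise, one above which lie at most half of the remaining leaves. At least two leaves lie above any application of (or). Hence, fewer than $k$ words have been recorded whenever one is reached.

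\smallskip\noindent\emph{Naming.}
Suppose that (or) is applied to $O$'s claim $\nu_\pi$ in a component $l$, and let $t=|\pi|+1$. Then $O$ moves to a lighter premise. Among the $k$ letters still available there, it chooses $i$ so that $\pi i$ is not a prefix of any recorded word. This is possible because each recorded word excludes at most one letter. It records $\pi i$, and we say that $\pi i$ is \emph{issued at $l$}. When a smaller part of $\nu_\pi$ is expanded in $l$, it moves toward a disjunct whose word was issued at $l$. Therefore, the $i$th disjunct of $\nu_\pi$ is claimed only where $\pi i$ was issued. By the choice of $i$,
\begin{equation}\label{eq:block}
\text{once a word is recorded, none of its prefixes is issued afterwards.}
\end{equation}
In particular, no word is issued twice. Call a word \emph{live} iff all its nonempty prefixes have been issued. By~\eqref{eq:block}, they were then issued in order of length.

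Put $w_\lambda:=w$. On issuing $\pi i$ at $l$, the player also fixes a world $w_{\pi i}$. If $O$ moves in round $t$ and $\pi$ is live, this is the reply of $f$ to the sequence of worlds of the nonempty prefixes of $\pi$. In all other cases, $w_{\pi i}:=\val l$. Whenever (new) is applied to $\Diamond_{g(t)}\theta^\eps_{\pi i}$, the player interprets the new component as $w_{\pi i}$. These moves are defined and legal, and the following hold throughout the climb.
\begin{enumerate}
\item[(A)] If $O$ claims $\theta^\eps_\pi$ in $l$, then all nonempty prefixes of $\pi$ of length $\equiv\eps$ have been issued, and $\val l=w_\sigma$ for the longest such prefix $\sigma$ (or $\sigma=\lambda$ if there is none).
\item[(B)] If $\pi$ is live, then the worlds of its nonempty prefixes form a partial play of $G_{d,m}$ that follows $f$.
\end{enumerate}
We verify this by simultaneous induction. For (A), consider $\theta^\eps_{\pi i}$ with $t=|\pi|+1$. It descends from a claim $\theta^\eps_\pi$. If $t\not\equiv\eps$, that claim is in the same component. If $t\equiv\eps$, then $\pi i$ was issued, and $\theta^\eps_{\pi i}$ appears either in a new component interpreted as $w_{\pi i}$ or, in the opponent's rounds, where $\pi i$ was issued. For (B) and legality, let $\pi i$ be issued at $l$ while $\pi$ is live, and let $v$ be the world of round $t-2$ in the partial play of $\pi$. If $O$ moves in round $t$, then $\val l=v$ by (A), so the reply of $f$ lies in $R_{g(t)}(\val l)$. Otherwise, $\nu_\pi$ reached $l$ by (all) from a component whose world is $v$ by (A), so $\val l\in R_{g(t)}(v)$ is a legal move of the opponent. If $\pi$ is not live when $\pi i$ is issued, then $\pi i$ never becomes live, and legality follows from reflexivity.

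\smallskip\noindent\emph{Choosing options.}
Call an option $(\xi^1,\xi^2)$ \emph{safe for $\pi$} iff, during the entire climb, each $z^\eps_\pi$ is claimed only in components whose worlds satisfy $\xi^\eps$. Whenever (or) is applied to $O$'s claim $\rho_\pi$, the player selects a safe option and moves toward it. In smaller parts of $\rho_\pi$, it moves toward an option already selected. Let $\pi'$ be $\pi$ without its last letter. There are three cases.
\begin{enumerate}
\item The word $\pi'$ is live. By (B), it gives a partial play of $2d-1$ rounds following~$f$. Select a verdict that is correct for every completion following $f$. By (A), $z^1_\pi$ can be claimed only at the world $w_{\pi'}$, and $z^2_\pi$ only at $w_\pi$ and only when $\pi$ is live. So the verdict is safe by (B).
\item The word $\pi'$ is not live but is a prefix of a recorded word. By~\eqref{eq:block}, some nonempty prefix $\sigma$ of $\pi'$ is never issued. Let $\eps\equiv|\sigma|$. By (A), $z^\eps_\pi$ is never claimed. The option with $\bot$ in coordinate $\eps$ and $\top$ in the other is safe.
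\item The word $\pi'$ is not a prefix of a recorded word. Then neither $\pi'$ nor $\pi$ has been issued. Record $\pi$, so that neither ever will be. By (A), neither $z^1_\pi$ nor $z^2_\pi$ is ever claimed, and all options are safe. Move to a lighter premise and select any option available there.
\end{enumerate}

The only remaining disjunctions of $O$ have the form $\neg z^\eps_\pi\vee\xi^\eps$ and come from options safe for $\pi$. Here $O$ chooses $\xi^\eps$ if it is true at the world of the component, and $\neg z^\eps_\pi$ otherwise.

Consequently, $O$ never claims $\bot$, and all its claims of literals over the $p_c$ and $q_c$ are true. By safety, it never claims $z^\eps_\pi$ and $\neg z^\eps_\pi$ in the same component. The other side does not use these atoms, so they cannot be principal at the leaf. Thus, $O$ owns no false principal claim and wins.\qed
\end{proof}

The bound on the number of leaves cannot be dropped.

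\begin{lemma}[Long proofs]\label{lem:long}
$I_{d,m}$ has a split proof of size $2^{O(N)}$ that yields a formula of length $2^{O(N)}$.
\end{lemma}
\begin{proof}
Begin by fully expanding all $\rho_\pi$ of both sides. This creates at most $(2^{4m}+2)^{2(2k)^{2d}}=2^{O(N)}$ branches. On each, every pair consisting of a word of Left and a word of Right, both of length $2d$, determines two options, which conflict in some coordinate. Let two auxiliary players spell such a pair, one choosing both letters in odd positions and the other in even positions. By determinacy, there is an $\eps$ such that the player of the positions $t\not\equiv\eps$ can force a conflict in coordinate~$\eps$.

Continue as in Lemma~\ref{lem:short}, using only the formulas with superscript $\eps$. At stages $t\not\equiv\eps$, create no component and select the two conjuncts by this auxiliary strategy. This closes the branch with $2^{O(dm)}$ nodes. In the resulting proof, (new) and (ax) are applied only to the most recent component. By induction, the multiformula of each subproof is equivalent to $l{:}\delta$, where $l$ is the most recent component of its endsequent and the length of $\delta$ is linear in its size.\qed
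\end{proof}

\begin{theorem}[Trade-off]\label{th:main}
Let $n\ge2$, $d\ge1$, and $m\ge2$. The implication $I_{d,m}$, of modal depth $d$ and length $N=2^{\Theta(dm)}$, has the following properties in~$\CS$.
\begin{enumerate}
\item It has a split proof of size $N^{O(1)}$.
\item All its split proofs with at most $2^{2^m}$ leaves yield the same formulas, and each of these has size at least $\exp_{d-1}(m)$.
\item It has a split proof of size $2^{O(N)}$ that yields a formula of length $2^{O(N)}$.
\end{enumerate}
The implicit constants do not depend on $d$ or $m$.
\end{theorem}
\begin{proof}
Items 1 and 3 are Lemmas~\ref{lem:short} and~\ref{lem:long}. By Lemmas~\ref{lem:climb} and~\ref{lem:names}, a formula yielded by a proof as in item~2 is true exactly where Left has a winning strategy in $G_{d,m}$. It remains to apply Lemma~\ref{lem:cost}.\qed
\end{proof}

\begin{corollary}\label{cor:main}
Let $n\ge2$. Each of the following holds for some family of implications of unbounded length $N$ that have polynomial-size proofs in $\CS$.
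\begin{enumerate}
\item For every constant $c$ and all sufficiently large $N$, split proofs of size at most $2^{(\log N)^c}$ yield only formulas of size at least $\exp_h(2)$, where $h=\Omega(\log N/(\log\log N)^2)$.
\item The modal depth is any prescribed $d\ge4$ and, for some $\eta>0$ depending on $d$, split proofs of size at most $2^{N^\eta}$ yield only formulas of size at least $\exp_{d-3}(N)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For item~1, let $d$ grow and take $m=\lceil(\log_2d)^2\rceil$. Then $\log N=\Theta(d\log^2d)$, and $2^m\ge d^{\log_2d}$ eventually exceeds $(\log N)^c$. For item~2, fix $d$ and take all sufficiently large $m$. Then $2^m\ge N^\eta$ for some $\eta>0$, and $\exp_2(m)\ge N$.\qed
\end{proof}

By Proposition~\ref{prop:upper}, the height of the tower in item~2 is optimal up to an additive constant.

\section{Interpolants from Proof Search}

The terminating proof search of~\cite[Lemma~12]{BFK} does not aim at short proofs, so it requires a separate example. A claim $\alpha\wedge\beta$ is \emph{saturated} iff its component claims both conjuncts, and $\alpha\vee\beta$ iff it claims a disjunct. A claim $\Box_e\alpha$ is saturated iff every component of its $e$-cluster claims $\alpha$, and $\Diamond_e\alpha$ iff some does. The search expands only unsaturated claims and always uses the first applicable rule in the order (ax), (and), (or), (all), (new). A \emph{search proof} is a split proof that obeys these restrictions once the sides are forgotten.

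Let $m=2$, so that the number of verdicts is constant. Take fresh atoms $r_0,\dots,r_{2d}$, write $t^-:=\max(t-2,0)$, and put
\begin{align*}
\mu_t&:=r_t\wedge\bigwedge_{s\ne t}\neg r_s,&
@_t\alpha&:=(\Box_a\Box_b)^{d+1}\bigl(\neg r_t\vee(r_t\wedge\alpha)\bigr),\\
\gamma_t&:=@_{t-1}@_{t^-}\Diamond_{g(t)}\mu_t,&
\tau_O&:=@_{2d}\bigvee_{(\xi^1,\xi^2)\in\mathcal V_O}(\xi^2\wedge@_{2d-1}\xi^1),\\
\Phi_L&:=\tau_L\wedge\bigwedge_{j=1}^d\gamma_{2j},&
\Phi_R&:=\mu_0\wedge\tau_R\wedge\bigwedge_{j=1}^d\gamma_{2j-1}.
\end{align*}
We call the disjunction displayed in $@_t\alpha$ a \emph{$t$-guard}. On each branch, we number the components in order of creation, starting with $0$ for the root.

\begin{lemma}[Forced order]\label{lem:order}
On every branch of a search proof of $\Phi_L\to\neg\Phi_R$,
\begin{enumerate}
\item component $t>0$ is created from the claim $\Diamond_{g(t)}\mu_t$ in component $t^-$;
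\item a $t$-guard is expanded only in component $t$, and the premise claiming $\neg r_t$ is a leaf.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction along the branch. When (or) is applied, all conjunctions are saturated, so each component $s$ claims all literals of $\mu_s$. A $t$-guard is therefore saturated there unless $s=t$. If $s=t$, adding $\neg r_t$ triggers (ax). Now let (new) be applied to $\Diamond_{g(t)}\mu_t$. This claim arose by expanding a $(t-1)$-guard and then a $t^-$-guard. Hence, component $t-1$ exists and the claim is in component $t^-$. If component $t$ existed already, the claim would be saturated. So it is component $t$ that is being created.\qed
\end{proof}

\begin{theorem}[Proof search]\label{th:search}
Let $n\ge2$ and $d\ge1$. The implication $\Phi_L\to\neg\Phi_R$ is valid, has length $O(d^2)$, and has $\Phi_L$ as an agent Lyndon interpolant. Each of its search proofs has size $O(d^3)$ and yields only formulas of size at least $\exp_{d-1}(2)$.
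\end{theorem}
\begin{proof}
Suppose that $w_0\vDash\Phi_L\wedge\Phi_R$. The formulas $\gamma_t$ successively provide worlds $w_t\in R_{g(t)}(w_{t^-})$ satisfying $r_t$. Indeed, the worlds obtained so far lie on an alternating path with at most $2d$ edges, so by symmetry and reflexivity $(\Box_a\Box_b)^{d+1}$ reaches each of them from any other. Then $\tau_L$ and $\tau_R$ give both sides a correct verdict, which is impossible. This proves validity. Each $@_t$ occurs in $\Phi_R$, so $\neg\Phi_R$ contains both agents and all literals $r_t$ and $\neg r_t$. It also contains all $p_c$ and $q_c$. Thus, $\Phi_L$ is an agent Lyndon interpolant.

By Lemma~\ref{lem:order}, a branch has at most $2d+1$ components. Each holds $O(d^2)$ formulas and each step adds one, so the branch has length $O(d^3)$. The only disjunctions other than guards are the parts of the two disjunctions of verdicts. There are constantly many of these, and they occur only in component $2d$. After deleting the leaves described in Lemma~\ref{lem:order}, only constantly many branches remain. The proof therefore has size $O(d^3)$.

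Now let $O$ have a winning strategy in $G_{d,2}$ at a world of a plain model. By Lemma~\ref{lem:order}, the worlds chosen during the climb form a partial play of $G_{d,2}$, and $O$ chooses its worlds by that strategy. At guards, it takes the second disjunct. Its disjunction of verdicts appears only after the play is complete, and it moves toward a correct verdict. The two entries of that verdict can be claimed only in components $2d-1$ and $2d$, respectively, where they are true. So the only false literals claimed by $O$ are $\neg r_s$ in components other than $s$. These are never principal at a leaf, since $r_s$ is claimed only in component $s$. Hence, $O$ wins the climb, and Lemmas~\ref{lem:climb} and~\ref{lem:cost} give the bound.\qed
\end{proof}

\section{Labelled Sequents}

The lower bound for short proofs does not depend on the shape of cross-sequents. Consider frame conditions stating that a possibly empty conjunction of relational atoms implies a relational atom. A logic defined by such conditions has a cut-free labelled calculus~\cite{Neg}, which we take in one-sided form. Rule (new) creates a relational atom, rule (all) follows one, and each frame condition becomes a rule adding a relational atom between existing labels. The method of~\cite{Kuz} proceeds as in Definition~\ref{def:extract} and keeps the interpolant unchanged at the relational rules.

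\begin{corollary}
Let $n\ge2$, and let $\Lambda$ be defined by conditions of this form that hold in all epistemic frames, as are $\mathsf K_n$, $\mathsf{KB}_n$, $\mathsf{S4}_n$, and $\mathsf{K45}_n$. Then $I_{d,m}$ has a labelled proof of size $N^{O(1)}$. The interpolant extracted from any split labelled proof of it with at most $2^{2^m}$ leaves is not $\Lambda$-equivalent to a formula of size less than $\exp_{d-1}(m)$.
\end{corollary}
\begin{proof}
The proof from Lemma~\ref{lem:short} uses (all) only along edges created by (new). For the lower bound, play the climb in an epistemic model. All relational atoms remain true under the interpretation, so (all) moves claims only between accessible worlds. Lemmas~\ref{lem:climb} and~\ref{lem:names} use nothing else about the structure of sequents. Since $\Lambda$-equivalent formulas are equivalent in epistemic models, Lemma~\ref{lem:cost} applies.\qed
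\end{proof}

\section{Conclusion and Future Work}

We have shown that the multicomponent Maehara method for $\Sn$, $n\ge2$, can be non-elementary on all short proofs of an implication, and also on all proofs found by the terminating search. An elementary bound therefore requires a change in what the interpolant says. One must either use a different extraction procedure, or change the search and accept, for some implications, proofs much longer than the shortest ones.

Lemma~\ref{lem:names} counts leaves, so it does not cover proofs that are short only because they share subproofs, nor proofs with analytic cuts. We leave these open. We also do not know whether the nearly logarithmic height in Corollary~\ref{cor:main} can be raised to $N^{\Omega(1)}$, as it can for search proofs by Theorem~\ref{th:search}.

\end{document}
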